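# A Complexity Dichotomy for the Dynamic Controllability of Temporal Networks with Non-Strict Disjunctive Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal planners extend Simple Temporal Networks with Uncertainty (STNUs) by many kinds of constraints. Bhargava and Williams proved that dynamic controllability is PSPACE-complete for four standard extensions, assuming that time has fixed precision. We prove their theorem for real-valued time. We then classify every extension of STNUs by relations that are finite unions of systems of non-strict rational difference constraints, assuming positive durations and instantaneous reaction. If all added relations are convex, dynamic controllability is in P, even when durations range over unions of intervals. Otherwise it is PSPACE-complete, already with interval durations and numbers written in unary. For each fixed number $k$ of contingent links with interval durations, we determine whether the problem is in P, polynomial-time equivalent to mean payoff games, or $\Sigma_{2k+1}^P$-complete. These three cases are exhaustive.

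## 1. Introduction

A temporal model has to be expressive enough for its application and simple enough to be checked. For plans with uncertain durations, the usual check is dynamic controllability: can a scheduler that reacts to what it observes always meet its constraints? For STNUs this takes polynomial time [5, 15]. Bhargava and Williams [1] showed that the problem is PSPACE-complete for four richer formalisms with conditions or disjunctions: CSTNUs, TCSPUs, DTNUs and CDTNUs.

Their theorem leaves three questions. First, its upper bound enumerates the times representable at a fixed precision, and precision can affect the answer. A duration in $[1,2]$ that is required to lie in $\{1,2\}$ is harmless in integer time but not in real time. Second, its hardness proof for TCSPUs uses disjunctions in both the requirements and the durations, so it does not say which disjunctions are expensive. Third, it does not say how the difficulty grows with the amount of uncertainty.

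The main contribution of this paper is a classification that addresses all three questions. We remove the precision assumption (Theorem 7). We show that adding *any* non-convex relation built from non-strict difference constraints makes dynamic controllability PSPACE-complete, whereas disjunctive durations alone leave it in P (Theorem 10). For interval durations, we also give the exact complexity for every fixed number of contingent links (Theorem 14). Table 1 summarizes the classification.

| Added requirement relations | At most $k$ links ($k$ fixed), interval durations | Any number of links, durations in unions of intervals |
|---|---|---|
| All convex | P | P |
| Not all convex, but all min-closed or all max-closed | Equivalent to mean payoff games | PSPACE-complete |
| Any other set, including those of TCSPUs and DTNUs | $\Sigma_{2k+1}^P$-complete | PSPACE-complete |

*Table 1: Dynamic controllability in real time, with positive durations, instantaneous reaction and no conditions. Relations are finite unions of systems of non-strict difference constraints.*

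Apart from [1], the closest work concerns conditional networks. Cairo and Rizzi [4] proved PSPACE-completeness for conditional networks without contingent links. Comin and Rizzi [9] proved PSPACE-hardness for conditional networks with two opposite kinds of hyperarc, and reduced networks with one kind to exponentially large mean payoff games. Cimatti et al. [7] decide controllability of the general formalism using timed games. Without uncertainty, the roles of min- and max-closure are known from [3, 8, 12], and we claim no novelty for $k=0$. Other extensions, such as partial observability [2], are outside our scope.

## 2. Background

We first describe networks without uncertainty, then add contingent links and conditions, and finally recall the complexity classes we use. Times are real numbers. Input constants are rational and are written in binary unless stated otherwise. The operations $\min$, $\max$, $\sup$ and $\le$ act on vectors coordinatewise, and a scalar used in place of a vector stands for the constant vector.

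### 2.1 Base Temporal Networks

**Definition 1. STN [10].** A Simple Temporal Network is a finite set of *difference constraints* $x-y\le c$ on real variables called *timepoints*. Its solution set is a *zone*.

**Definition 2. Relations and languages.** A *relation* is a finite union of zones in some $\mathbb R^r$, presented as a list of those zones. A *language* $\Gamma$ is a finite or infinite set of relations.

The constraints $x-y\in I_1\cup\dots\cup I_q$ of TCSPs [10], with closed intervals $I_j$, are relations in this sense. So are the full disjunctions of DTNs [16]. Every relation is topologically closed and invariant under the *translations* $v\mapsto v+t$ with $t\in\mathbb R$.

A relation $R$ is *min-closed* if $a,b\in R$ implies $\min(a,b)\in R$, and *max-closed* is defined likewise. Zones have both properties. A language is convex, min-closed or max-closed if all of its relations are.

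**Definition 3. HyTN [8].** A Hyper Temporal Network is a finite set of constraints $x\ge\min_j(y_j+c_j)$.

Deciding whether a HyTN has a solution is polynomial-time equivalent to deciding the winner of a mean payoff game, and it lies in NP $\cap$ coNP [8, 14]. We use nothing else about these games.

### 2.2 Compositional Temporal Networks

**Definition 4. General network.** A general network consists of:

- a set of *executable* timepoints and a set of *contingent* timepoints;
- for each contingent timepoint $C_i$, one *link* $(A_i,D_i,C_i)$, where $A_i$ is executable and $D_i\subseteq[0,\infty)$ is a nonempty finite union of bounded closed intervals;
- a set of propositions, each observed at a specified timepoint;
- a set of *requirements*, each a Boolean combination of propositions and difference constraints.

We write $l_i=\min D_i$ and $u_i=\max D_i$. In an STNU [18], each $D_i$ is an interval, there are no propositions, and the requirements are difference constraints. TCSPUs and DTNUs allow arbitrary $D_i$, together with TCSP and DTN requirements respectively. CSTNUs and CDTNUs extend STNUs and DTNUs by making constraints conditional on conjunctions of literals [1].

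A *scenario* fixes a duration $C_i-A_i\in D_i$ for each link and a value for each proposition. It is hidden from the scheduler. A *plan* lists the executable timepoints that have not yet occurred, with nondecreasing times. The plan is carried out in order until a *report* interrupts it:

- If a started, unreported link ends at or before the next planned time, or the list is exhausted, then the unreported links that end first are reported with their end time.
- When a timepoint occurs, any propositions observed there are reported at once.

After a report the scheduler issues a new plan, whose times are no earlier than the report. A *strategy* chooses each plan as a function of the history so far. A strategy and a scenario determine a *run*.

**Definition 5. Dynamic controllability.** A strategy is *winning* if its run satisfies all requirements in every scenario. A network is *dynamically controllable* if it has a winning strategy.

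For STNUs with positive durations, this is the usual notion with instantaneous reaction. It can be decided in polynomial time [5, 15].

**Definition 6. $\Gamma$-network.** A $\Gamma$-network has no propositions and has $l_i>0$ for every link. Each requirement is a difference constraint or a relation of $\Gamma$ applied to timepoints. We write DC$(\Gamma)$ for the problem of checking dynamic controllability of $\Gamma$-networks. DC$_k(\Gamma)$ is its restriction to networks with at most $k$ links, in which every $D_i$ is an interval.

### 2.3 Polynomial Time Hierarchy

The class $\Sigma_j^P$ consists of the problems defined by $j$ alternating blocks of polynomially many quantified bits, starting with $\exists$, followed by a polynomial-time test. For odd $j$, evaluating such formulas with a 3-CNF matrix is $\Sigma_j^P$-complete [17, 19]. With polynomially many blocks the class is PSPACE, and quantified 3-CNF evaluation is complete for it [6, 17].

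## 3. Complexity

We prove the lower bounds first and then match them with upper bounds.

### 3.1 Hardness Results

The lower bounds rest on one fact: at a small enough scale, every non-convex relation can express $\min(y,w)\le x$ or its mirror image. The argument is in the spirit of the maximality proofs for max-closed constraints in [3, 12].

**Lemma 1.** *Suppose that the relation $R\subseteq\mathbb R^r$ is not max-closed. There are rational vectors $c,e$, a rational $\varepsilon\in(0,1]$, and a partition $S,T$ of the coordinates such that the condition*

$$M(x,y,w):\quad \exists v\in R:\ \ v\le c+x,\quad v_h\ge e_h+y\ \ (h\in S),\quad v_h\ge e_h+w\ \ (h\in T)$$

*implies $\min(y,w)\le x$, and is equivalent to it whenever $y-x\le\varepsilon$ and $w-x\le\varepsilon$.*

*Proof.* Choose $a,b\in R$ with $c=\max(a,b)\notin R$. Since $R$ is closed and rational points are dense in each zone, we may take $a$ and $b$ rational. Let $S=\{h:a_h\ge b_h\}$ and let $T$ be its complement. Both are nonempty because $c\ne a,b$.

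Let $U$ be a nonempty zone of $R$. The set $\{v\in U:v\le c\}$ is nonempty, closed, max-closed and bounded above, so it has a greatest element $m^U$. This element is rational, being the unique optimum of a rational linear program. Put

$$\alpha_U=\min_{h\in S}(m^U_h-c_h),\qquad \beta_U=\min_{h\in T}(m^U_h-c_h).$$

Both numbers are at most $0$, and they are not both $0$ because $c\notin R$. A zone containing $a$ has $\alpha_U=0$, and a zone containing $b$ has $\beta_U=0$. Hence

$$\beta=\max\{\beta_U:\alpha_U=0\},\qquad \alpha=\max\{\alpha_U:\beta_U>\beta\}$$

exist and are negative. Every $U$ satisfies $\alpha_U\le\alpha$ or $\beta_U\le\beta$.

Set $e_h=c_h+\alpha$ on $S$ and $e_h=c_h+\beta$ on $T$. The greatest element of $U$ below $c+x$ is $m^U+x$. So $M(x,y,w)$ holds exactly when some $U$ satisfies

$$y-x\le\alpha_U-\alpha\quad\text{and}\quad w-x\le\beta_U-\beta .$$

One of the right-hand sides is at most $0$, which gives $\min(y,w)\le x$.

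For the converse, let $U_1$ and $U_2$ attain the maxima defining $\alpha$ and $\beta$, respectively. Put $\varepsilon=\min(1,-\alpha,\beta_{U_1}-\beta)$. Then $U_1$ works when $y\le x$, and $U_2$ works when $w\le x$. ∎

The next equivalence is standard. We include its short proof.

**Lemma 2.** *For a relation $R$, the following are equivalent: $R$ is convex; $R$ is min-closed and max-closed; $R$ is a zone. When they hold, an STN defining $R$ can be computed in polynomial time.*

*Proof.* Zones are convex. Suppose $R$ is convex but not max-closed. Then the condition $M$ of Lemma 1 defines a convex set containing $(0,0,\varepsilon)$ and $(0,\varepsilon,0)$ but not their midpoint, a contradiction. Applying this to $-R$ shows that a convex $R$ is also min-closed.

Now let $R$ be closed under both operations. We may assume it is nonempty. Put $d_{ij}=\sup_{v\in R}(v_i-v_j)$, which is attained when finite. Suppose $p_i-p_j\le d_{ij}$ for all $i,j$. By translation, there are $v^{ij}\in R$ with $v^{ij}_i=p_i$ and $v^{ij}_j\le p_j$. Then $p=\max_i\min_jv^{ij}\in R$. So the finite bounds $d_{ij}$ define $R$. They are computed by shortest paths in each listed zone. ∎

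To separate the logic of our reductions from questions of timing, we pass through an intermediate game.

**Definition 7. Ordered game.** An ordered game with integer bound $B\ge1$ has variables $z_0=0,z_1,\dots,z_m$, assigned in this order with full information.

- A *free* variable is chosen by the scheduler in $[-B,B]$.
- A *contingent* variable is chosen by nature in $z_j+[d,d']$. Here $z_j$ is $z_0$ or an earlier free variable, and $-B\le d<d'\le B$ are integers.

A *term* is a variable plus an integer in $[-B,B]$. The scheduler wins if a given list of constraints on terms holds. Each has the form $y\le x$, or $\min(y,w)\le x$ (a *min-constraint*), or $x\le\max(y,w)$ (a *max-constraint*).

Negating all values and offsets exchanges min-constraints with max-constraints and preserves the winner.

**Lemma 3.** *Fix $\Gamma$. Consider ordered games that use min-constraints only if $\Gamma$ is not max-closed, and max-constraints only if $\Gamma$ is not min-closed. Such a game can be transformed in polynomial time into a $\Gamma$-network that is dynamically controllable exactly when the scheduler wins. The network has one interval link per contingent variable. Its constants have magnitude $O(m)$ and a common denominator $O(B)$.*

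*Proof.* If $\Gamma$ is not max-closed, apply Lemma 1 to a fixed relation $R$ witnessing this. If $\Gamma$ is not min-closed, apply it to $-R'$ for a fixed witness $R'$. Let $\varepsilon\le1$ work for the relations chosen, and put $\lambda=\varepsilon/(6B)$.

Represent $z_i$ by a timepoint

$$Z_i=Z_0+i+\lambda z_i .$$

The timepoint $Z_0$ is executable. A free variable becomes an executable timepoint with the requirement $|Z_i-Z_0-i|\le\lambda B$. A contingent variable $z_i\in z_j+[d,d']$ becomes a link from $Z_j$ to $Z_i$ with durations $i-j+[\lambda d,\lambda d']$. These durations are positive. Each $Z_i$ then lies within $1/3$ of $Z_0+i$, and these windows are disjoint. A constraint $y\le x$ becomes a difference constraint.

For each min-constraint, impose $M(\lambda x,\lambda y,\lambda w)$ as follows. Represent its witness $v$ by fresh executable timepoints $V_h=Z_0+L+v_h$. By translation invariance, $v\in R$ is the requirement $(V_1,\dots,V_r)\in R$, and the bounds on $v$ become difference constraints. For a max-constraint, use the condition for $-R'$ at $(-\lambda x,-\lambda y,-\lambda w)$ and represent the negated witness, which lies in $R'$. Choose $L=m+O(1)$ large enough that the bounds place every $V_h$ after all the windows.

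Terms have magnitude at most $3B$, so two scaled terms differ by at most $\varepsilon$. By Lemma 1, the witnesses exist exactly when the min- and max-constraints hold.

Suppose the scheduler wins the game. At the start and after each report, it plans the free variables up to the next contingent one and postpones the rest. Once every $z_i$ is known, it schedules the witnesses. This strategy wins in the network.

Conversely, a winning strategy for the network keeps every $Z_i$ in its window. A link ending at $Z_{i'}$ with $i'>i$ cannot end before window $i$ closes. So each free value $z_i$ depends only on earlier contingent choices, and these values form a winning strategy for the game. ∎

The next reduction borrows an idea from Cairo and Rizzi [4]: nature must follow the scheduler's existential choices, because otherwise a deadline is relaxed.

**Lemma 4.** *If $\Gamma$ is not convex, then DC$(\Gamma)$ is PSPACE-hard, even with interval durations and numbers written in unary.*

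*Proof.* By Lemmas 2 and 3 and the negation symmetry, it suffices to build an ordered game with polynomial bound and no max-constraints. Take a formula $Q_1p_1\cdots Q_np_n\,\phi$ with $\phi$ in 3-CNF. Let $B=n+1$ and $x_0=z_0$.

For $i=1,\dots,n$, introduce free variables $a_i^0,a_i^1$, then contingent variables $c_i^b\in a_i^b+[0,1]$ for $b=0,1$, and then a free variable $x_i$. Require

$$0\le a_i^b,\qquad 0\le x_i\le c_i^b\qquad(b=0,1).$$

If $Q_i=\forall$, require both $a_i^0\le x_{i-1}$ and $a_i^1\le x_{i-1}$. If $Q_i=\exists$, require only $\min(a_i^0,a_i^1)\le x_{i-1}$.

Associate $c_i^1$ with the literal $p_i$ and $c_i^0$ with $\neg p_i$. For each clause, with associated variables $c,c',c''$, append a free variable $g$ and require

$$\min(c,c')\le g,\qquad \min(g,c'')\le x_n .$$

Suppose the formula is true. At an existential stage where the winning choice is $p_i=b$, the scheduler sets $a_i^b=x_{i-1}$ and $a_i^{1-b}=x_{i-1}+1$. This guarantees $c_i^b\le c_i^{1-b}$. At a universal stage, it sets both $a_i^0$ and $a_i^1$ to $x_{i-1}$. It then reads nature's move as $p_i=b$, for some $b$ with $c_i^b\le c_i^{1-b}$. In both cases it sets $x_i=c_i^b$.

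Then $x_{i-1}\le x_i\le x_{i-1}+1$, so the variable of every true literal is at most $x_n$. Every clause has a true literal, so $g=\min(c,c')$ satisfies the clause constraints. All free values lie in $[0,n+1]$.

Suppose the formula is false. Nature maintains $x_i=0$ for as long as no constraint has been violated. If $x_{i-1}=0$ at an existential stage, then some $a_i^b$ equals $0$, and nature reads this as the choice $p_i=b$. At a universal stage both equal $0$, and nature takes $b$ from its winning strategy for the formula. It plays $c_i^b=0$ and $c_i^{1-b}=a_i^{1-b}+1\ge1$, which forces $x_i=0$.

At the end some clause is false. Its three variables are at least $1$ and $x_n=0$, so its two constraints cannot both hold. ∎

**Lemma 5.** *If $\Gamma$ is neither min-closed nor max-closed, then DC$_k(\Gamma)$ is $\Sigma_{2k+1}^P$-hard for every fixed $k\ge0$.*

*Proof.* Lemma 3 now permits both kinds of constraint. Together they express $p\le p'\ \vee\ q\le q'$ for terms confined to $[-H,H]$, where $H>0$. Append a free variable $t$ and require

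$$p\le\max(p',t-2H),\qquad \min(q,t+2H)\le q'.$$

If $p\le p'$, take $t=-3H$. If $q\le q'$, take $t=3H$. If both fail, the constraints force $t\ge H$ and $t\le-H$.

Take a quantified 3-CNF with $2k+1$ blocks of $m$ bits each, beginning with $\exists$. We introduce variables block by block. Each bit is a free variable $b$ with $0\le b\le1$ and $b\le0\vee1\le b$.

Before each universal block $b_1,\dots,b_m$, insert one contingent variable $y\in z_0+[0,2^m]$. After the block, add free variables $s_1,\dots,s_m$. With $s_0=z_0$, require $s_m\le y\le s_m+1$ and, for each $j$,

$$s_{j-1}\le s_j\le s_{j-1}+2^{j-1},\qquad 1\le b_j\ \vee\ s_j\le s_{j-1},\qquad b_j\le0\ \vee\ s_{j-1}+2^{j-1}\le s_j .$$

These constraints give $s_m=\sum_j2^{j-1}b_j$. The scheduler can satisfy them for every $y$. By playing $y=N+\tfrac12$, nature forces the bits to encode any chosen integer $N\in[0,2^m-1]$.

For each clause, append free variables $g_1,g_2,g_3$. With $g_0=z_0$, require $g_{j-1}\le g_j\le g_{j-1}+1$ and $1\le g_3$. Also require that the $j$th literal is true or $g_j\le g_{j-1}$. These constraints can be met exactly when some literal of the clause is true.

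The plain difference constraints confine every term in a disjunction to $[-H,H]$ with $H=2^{m+2}$, so $B=3H$ suffices. If the formula is true, the scheduler treats its encoding of each $y$ as the universal move and wins. If it is false, nature forces its winning moves. The game has $k$ contingent variables, so Lemma 3 completes the reduction. ∎

**Lemma 6.** *If $\Gamma$ is not convex, then HyTN consistency reduces to DC$_0(\Gamma)$ in polynomial time.*

*Proof.* Use auxiliary variables so that each minimum has at most two terms. Scale the constants to integers of magnitude at most $W\ge1$, and let $n$ be the number of variables. If there is a solution, keeping one satisfied term of each minimum gives a consistent STN. By shortest paths, that STN has a solution in $[-nW,0]^n$. The instance is therefore equivalent to an ordered game with bound $nW$ and no contingent variables. Apply Lemmas 2 and 3, negating the game if necessary. ∎

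### 3.2 Completeness

We begin with an upper bound for all general networks. We then prove the dichotomy, and finally treat a fixed number of links.

#### 3.2.1 Real-Valued Time

The following proof applies the test-point method for real arithmetic and difference constraints [11, 13] to a game whose moves are whole plans.

**Theorem 7.** *Dynamic controllability of general networks in real time is in PSPACE. If the number of links and propositions together is at most a fixed $k$, it is in $\Sigma_{2k+1}^P$. Moreover, every dynamically controllable network has a winning strategy whose runs all lie in one bounded interval.*

*Proof.* Scale all constants to integers of magnitude at most $W\ge1$. Let there be $n$ timepoints, and $k$ links and propositions in total. A run has at most $k$ reports.

Consider a game with $2k+1$ moves. The scheduler writes a plan, nature writes a claimed history up to the next report, the scheduler writes another plan, and so on. Once everything has been reported and a final plan has been written, any remaining moves are ignored. The scheduler wins if all its plans are legal for the claimed histories and one of the following holds:

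- the claims are not the run of those plans in any scenario;
- the resulting schedule satisfies the requirements.

A legal plan always exists, so the scheduler wins this game exactly when the network is dynamically controllable.

Each move consists of polynomially many bits and $n$ reals, padded with zeros. The final claim determines the only scenario that could explain nature's moves. To find the winner, check that each claimed $C_i-A_i$ lies in $D_i$, replay the plans, and evaluate the requirements. While the replay matches the claims, the end time of each link is a number already written. So the winner is computed in polynomial time using only tests $x_a-x_b\le c$ on the written reals $x_1,\dots,x_m$ and $x_0=0$. Here $m=(2k+1)n$, and $c$ is an integer with $|c|\le W$.

Call a predicate *$K$-simple* if it is a Boolean combination of such tests with integers $|c|\le K$. Quantifying over bits preserves this property. Quantifying over one real gives a $2K$-simple predicate. For $\exists$, pass to disjunctive normal form and compare every lower bound on that real with every upper bound. For $\forall$, negate. Hence, for any fixed earlier bits, the predicate "the scheduler wins from here" is $K$-simple with $K=2^mW$. We never need to construct these predicates.

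Suppose $x_0,\dots,x_{i-1}$ have magnitude at most an integer $N$. As a function of $x_i$, the winner can change only at the points $x_a+c$ with $a<i$ and integer $|c|\le K$. So the player choosing $x_i$ has an optimal choice of magnitude at most $N+K+1$. If the earlier reals are multiples of $2^{-(i-1)}$, this choice can also be a multiple of $2^{-i}$.

By backward induction, the winner is unchanged when each $x_i$ is restricted to multiples of $2^{-i}$ of magnitude at most $i(K+1)$. These numbers have polynomially many bits, which proves both complexity bounds.

Finally, in a real run, each reported time is an earlier written number plus a duration of at most $W$. If the scheduler always makes a winning choice of magnitude at most $N+K+1$, all of its runs are uniformly bounded. ∎

**Corollary 7.1.** *Checking dynamic controllability of CSTNUs, TCSPUs, DTNUs and CDTNUs is PSPACE-complete in real time. For TCSPUs, DTNUs and CDTNUs with at most $k$ links and propositions in total, where $k$ is fixed, it is $\Sigma_{2k+1}^P$-complete.*

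*Proof.* Theorem 7 gives the upper bounds. The TCSP relation $x-y\in\{0,1\}$ contains $(1,0)$ and $(\frac12,\frac12)$, but neither their minimum nor their maximum. So Lemmas 4 and 5 give the lower bounds for the three disjunctive formalisms.

For CSTNUs, hardness is due to [4], where reactions are not instantaneous. Their gadget also works under our convention. Embed the game of Lemma 4 as in Lemma 3, with $\varepsilon=1$, and write $T=Z_0+m+1$. For each min-constraint, observe fresh propositions $p,q$ at executable timepoints pinned to $T+\lambda y$ and $T+\lambda w$. These come after every $Z_i$. In place of $M$, add an executable timepoint $E$ with

$$p\wedge q\ \to\ E\le T+\lambda x,\qquad \neg p\wedge\neg q\ \to\ E\ge T+1 .$$

If $\min(y,w)\le x$, the scheduler executes $E$ at the first of the two observations if that observation is true, and at $T+1$ otherwise. If $\min(y,w)>x$, then $E$ must precede both observations when $p$ and $q$ are true. It therefore occurs at the same time when both are false, which violates the second requirement. ∎

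#### 3.2.2 The Dichotomy

For $\Gamma$-networks it is convenient to describe a strategy by its runs. A scenario is now a vector $\omega$ of durations. A schedule is *valid* if it satisfies the requirements and each duration lies in its set $D_i$.

Suppose each scenario $\omega$ is assigned a valid schedule $s_\omega$ with durations $\omega$. Put

$$\theta(\omega,\omega')=\min_{i:\ \omega_i\ne\omega_i'}\big(s_\omega(A_i)+\min(\omega_i,\omega_i')\big),$$

with $\theta(\omega,\omega)=\infty$. This is the first time at which the two scenarios can be told apart along $s_\omega$. The family is *causal* if, for all $\omega,\omega'$ and every executable $X$,

$$s_\omega(X)\ \ge\ \min\big(s_{\omega'}(X),\,\theta(\omega,\omega')\big). \tag{1}$$

**Lemma 8.** *A $\Gamma$-network is dynamically controllable exactly when it has a causal family. The runs of any winning strategy form such a family. Every causal family satisfies*

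$$\min(s_\omega,t)=\min(s_{\omega'},t)\qquad\text{for all }t\le\theta(\omega,\omega'). \tag{2}$$

*Proof.* The runs of a strategy on $\omega$ and $\omega'$ coincide before $\theta(\omega,\omega')$, which gives (1).

To derive (2) from (1), consider the timepoints on which $s_\omega$ and $s_{\omega'}$ differ. Let $t_0$ be the earliest time that either schedule gives to one of them. Say $s_\eta(Y)=t_0<s_{\eta'}(Y)$, where $\{\eta,\eta'\}=\{\omega,\omega'\}$.

If $Y$ is executable, (1) gives $\theta(\eta,\eta')\le t_0$. If $Y=C_i$, then $A_i$ precedes $t_0$ and has the same time in both schedules. The durations of link $i$ then differ, so again $\theta(\eta,\eta')\le t_0$. The link attaining $\theta(\eta,\eta')$ starts before $t_0$, hence at the same time in both schedules. Therefore $\theta(\omega,\omega')\le t_0$, which proves (2).

Given a causal family, the scheduler always plans according to $s_{\omega^*}$, where $\omega^*$ has the reported durations and $u_i$ on every other link. Suppose the run on $\omega$ has followed $s_\omega$ so far. Let $t$ be the earliest end in $s_\omega$ of an unreported link. Then $t\le\theta(\omega,\omega^*)$. By (2), the plan is legal and the run follows $s_\omega$ through the next report, at time $t$. After the last report $\omega^*=\omega$. So the run is $s_\omega$, which is valid. ∎

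Vidal and Fargier [18] showed that extreme durations suffice for weak controllability of STNUs. The next lemma gives a dynamic counterpart for every min-closed language.

**Lemma 9.** *If $\Gamma$ is min-closed, dynamic controllability of a $\Gamma$-network depends on each $D_j$ only through $l_j$ and $u_j$.*

*Proof.* Restricting a causal family to fewer scenarios preserves causality. So it suffices to extend a causal family from $D_j=\{l,u\}$ to $D_j=[l,u]$ for one link $j$, where $l<u$. Write scenarios as $(\delta,\omega)$, with $\delta$ the duration of $j$, and define

$$r_{\delta,\omega}=\min\big(s_{u,\omega},\ s_{l,\omega}+\delta-l\big).$$

The requirements hold by min-closure and translation invariance. Each link $i\ne j$ has duration $\omega_i$. By (2), $A_j$ has the same time $a$ in $s_{l,\omega}$ and $s_{u,\omega}$. So in $r_{\delta,\omega}$ link $j$ starts at $a$ and has duration $\delta$.

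To check (1), let $t=r_{\delta,\omega}(X)$. Assume that $t<\theta((\delta,\omega),(\delta',\omega'))$ in the new family. We must show $r_{\delta',\omega'}(X)\le t$.

First suppose $t=s_{u,\omega}(X)$. Since $s_{u,\omega}\ge r_{\delta,\omega}$, we have $t<\theta((u,\omega),(u,\omega'))$ in the old family. By (1), $r_{\delta',\omega'}(X)\le s_{u,\omega'}(X)\le t$.

Otherwise $t=s_{l,\omega}(X)+\delta-l<s_{u,\omega}(X)$. Then (1), applied to $(l,\omega)$ and $(u,\omega)$, gives $s_{l,\omega}(X)\ge a+l$. Thus $t\ge a+\delta$, and our assumption forces $\delta'=\delta$. Since $s_{l,\omega}+\delta-l\ge r_{\delta,\omega}$, we also have $s_{l,\omega}(X)<\theta((l,\omega),(l,\omega'))$ in the old family. By (1),

$$r_{\delta',\omega'}(X)\le s_{l,\omega'}(X)+\delta-l\le t .\qquad ∎$$

**Theorem 10.** *For every language $\Gamma$, DC$(\Gamma)$ is in P if $\Gamma$ is convex and is PSPACE-complete otherwise. Hardness holds with interval durations and numbers written in unary.*

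*Proof.* The non-convex case follows from Lemma 4 and Theorem 7.

If $\Gamma$ is convex, Lemma 2 replaces every requirement by difference constraints, and Lemma 9 replaces every $D_i$ by $[l_i,u_i]$. A link with $l_i=u_i$ can be replaced by an equality requirement. The result is an STNU, which can be checked in polynomial time [5, 15]. ∎

#### 3.2.3 A Fixed Number of Links

It remains to treat min-closed and max-closed languages with few links. In both cases we reduce to a problem without uncertainty and then use the following lemma. It is a form of the known description of tropically convex sets by tropical inequalities (see [3]).

**Lemma 11.** *Satisfiability of a conjunction of min-closed relations reduces to HyTN consistency in polynomial time. The same holds for a conjunction of max-closed relations.*

*Proof.* Let $R$ be min-closed. We may assume it is nonempty. For each nonempty zone $U$ of $R$, put $d^U_{ji}=\sup_{v\in U}(v_j-v_i)$. We claim that $p\in R$ exactly when, for every $i$, some $U$ satisfies $p_j-p_i\le d^U_{ji}$ for all $j$.

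Necessity is clear. For sufficiency, fix $i$ and its zone $U$. For each $j$, choose a point of $U$ with $v_i=p_i$ and $v_j\ge p_j$. Their maximum $v^i\in U$ satisfies $v^i\ge p$ and $v^i_i=p_i$. Hence $p=\min_iv^i\in R$.

So $R$ is expressed, using auxiliary variables, by $p_i\ge\min_Uy_{i,U}$ and by $y_{i,U}\ge p_j-d^U_{ji}$ for every finite $d^U_{ji}$. For max-closed relations, negate all variables. ∎

For min-closed languages we can use one copy of the network per scenario, as Comin and Rizzi do for conditional networks [9].

**Lemma 12.** *If $\Gamma$ is min-closed, dynamic controllability of a $\Gamma$-network with $k$ links reduces to HyTN consistency in time $4^k$ times a polynomial in the input size.*

*Proof.* By Lemma 9 we may assume $D_i=\{l_i,u_i\}$, so there are at most $2^k$ scenarios. Treat the entries of all schedules $s_\omega$ as variables. The requirements, the prescribed durations and the inequalities (1) are all min-closed. Apply Lemmas 8 and 11. ∎

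Negation does not carry this argument over to max-closed languages, because it reverses the order in which information arrives. Instead we execute timepoints late and move them earlier as links end. Late strategies for ordinary STNUs appear in [5].

**Lemma 13.** *If $\Gamma$ is max-closed and $k$ is fixed, then DC$_k(\Gamma)$ reduces to HyTN consistency in polynomial time.*

*Proof.* For a set $J$ of links, a *$J$-schedule* is a valid schedule in which every link $i\notin J$ has duration $u_i$. Since the $D_i$ are intervals, the $J$-schedules form a closed, max-closed and translation-invariant set. For $j\notin J$, put

$$\rho(p,J,j)=\max\big(\{p(A_j)+l_j\}\cup\{p(C_h):h\in J\}\big).$$

Build a tree whose nodes $v$ carry sets $J_v$. The root carries $\emptyset$. For each link $j\notin J_v$ and each timepoint $Y$, node $v$ has a child $w=(v,j,Y)$ with $J_w=J_v\cup\{j\}$. With $n$ timepoints there are at most $(kn+1)^k$ nodes.

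We ask for a $J_v$-schedule $p_v$ at every node such that each child $w=(v,j,Y)$ satisfies

$$p_w\le p_v,\qquad p_w(Y)=p_v(Y),\qquad p_w(C_j)\le\max\big(p_v(Y),\,\rho(p_v,J_v,j)\big). \tag{3}$$

All of these constraints are max-closed. By Lemma 11, it remains to show that they have a solution exactly when the network is dynamically controllable.

*From a solution to a strategy.* Let $J$ be the set of reported links. The scheduler maintains a vector $p$ that is a finite maximum of translates of vectors $p_v$ with $J_v=J$. Thus $p$ is a $J$-schedule. It gives every past timepoint its actual time, and its remaining executable times form the current plan. Initially $p$ is the vector at the root.

Suppose link $j$ is reported at time $t$. Links reported together are handled one at a time. We have $\rho(p,J,j)\le t\le p(C_j)$.

For each timepoint $Y$, take a translate in the maximum defining $p$ that attains $p(Y)$. Shift it down to a translate $p_v+a\le p$ whose value at $Y$ is $\min(p(Y),t)$. Let $q_Y=p_{(v,j,Y)}+a$. By (3),

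$$q_Y\le p,\qquad q_Y(Y)=\min(p(Y),t),\qquad q_Y(C_j)\le t .$$

Hence $q=\max_Yq_Y$ satisfies $\min(p,t)\le q\le p$ and $q(C_j)=t$. So $q$ preserves the past, records the new observation, and places no unexecuted executable timepoint before $t$. The scheduler replaces $p$ by $q$. The final run equals the last such vector and is therefore valid.

*From a strategy to a solution.* By Theorem 7 and Lemma 8 there is a bounded causal family. Let $F$ be the set of all $s_\omega+a$ with $a\le0$.

We can change the duration of one link in $r=s_\omega+a$ by passing to $r'=s_{\omega'}+a\in F$. Let $t$ be no later than both the old and the new end of that link. By (2), $\min(r',t)=\min(r,t)$. In particular, the start of the changed link stays fixed, and every other link that starts before $t$ keeps both of its endpoints.

Define sets $F_v$ and vectors $p_v=\sup F_v$ from the root down. The root has $F$. A child $w=(v,j,Y)$ has

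$$F_w=\{r\in F_v:r(C_j)\le t\},\qquad t=\max\big(p_v(Y),\rho(p_v,J_v,j)\big).$$

Each set is nonempty and bounded above. Each $p_v$ is a limit of finite maxima of valid schedules, so it is valid. Whether a member of $F$ belongs to $F_v$ depends only on the ends of the links in $J_v$. The first and third conditions of (3) hold by construction.

Given $r\in F_v$, put $r'=r$ if $r(C_j)\le t$. Otherwise obtain $r'$ by shortening link $j$ so that it ends at $t$. This is allowed because $r(A_j)+l_j\le t$ and $D_j$ is an interval. The links in $J_v$ end by $t$, so they keep their endpoints, and $r'\in F_w$. It follows that

$$\min(p_w,t)=\min(p_v,t).$$

Since $p_v(Y)\le t$ and $p_w\le p_v$, this gives the second condition of (3).

Finally, we show by induction that each link $i\notin J_w$ has duration $u_i$ in $p_w$. At the root, this holds because link $i$ can be lengthened to $u_i$ in any member of $F$ without moving $A_i$. At a child there are two cases.

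- If $p_v(A_i)<t$, the map $r\mapsto r'$ preserves both endpoints of $i$. So $p_w$ and $p_v$ agree on them, and the induction hypothesis applies.
- Otherwise $p_w(A_i)\ge t$. This supremum is approached by members of $F_w$ in which $A_i>t-l_i$, so that link $i$ ends after $t$. Lengthening it to $u_i$ moves neither $A_i$ nor the end of any link in $J_w$. The result is still in $F_w$, so $p_w(C_i)=p_w(A_i)+u_i$.

Thus every $p_v$ is a $J_v$-schedule. ∎

**Theorem 14.** *For every language $\Gamma$ and every fixed $k\ge0$, the problem DC$_k(\Gamma)$, with at most $k$ interval links, is:*

1. *in P, if $\Gamma$ is convex;*
2. *polynomial-time equivalent to mean payoff games, if $\Gamma$ is not convex but is min-closed or max-closed;*
3. *$\Sigma_{2k+1}^P$-complete otherwise.*

*Proof.* Case 1 follows from Theorem 10. Case 2 follows from Lemmas 6, 12 and 13. Case 3 follows from Lemma 5 and Theorem 7. ∎

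## 4. Discussion and Conclusions

The PSPACE-completeness theorem of [1] holds in real time, and its hardness results for disjunctive networks are instances of a dichotomy governed by convexity. The classification has several consequences for choosing a model.

The position of a disjunction matters. If an action takes either 2–3 or 8–9 minutes and the requirements are convex, the gap can be filled in without changing dynamic controllability. Existing STNU algorithms then apply. In the requirements, by contrast, allowing any one non-convex relation of Definition 2 already gives the full worst-case complexity of CDTNUs.

Restricted disjunctions do help when there are few contingent links. Suppose all requirements are min-closed, as in "start after at least one of these events", or all are max-closed. With a fixed number of interval links, any algorithm for mean payoff games then applies with polynomial overhead. For all other languages, each link adds two levels of the polynomial hierarchy. Controllability of TCSPUs with a single link is already $\Sigma_3^P$-complete, so it has no polynomial-time translation to SAT unless the hierarchy collapses.

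The classification has limits. Theorem 7 covers strict inequalities, conditions and zero durations, but Theorems 10 and 14 do not classify languages in those settings. Lemma 13 uses interval durations, so we have not determined the complexity of max-closed languages with a fixed number of disjunctive links. It would also be useful to know whether the $n^{O(k)}$ copies in that lemma can be replaced by a number that depends only on $k$, as in Lemma 12.
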